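# Proxy Data versus Communication Rounds: Near-Tight Limits of Robust Federated Aggregation under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

SmartFL and related defenses let a federated server survive a malicious majority by scoring client models on a small trusted proxy set. We determine how small that set can be, up to logarithmic factors, when the model dimension is unrestricted. In our setting the population loss is smooth and satisfies the Polyak–Łojasiewicz (PL) inequality with condition number $\kappa$, and per-sample losses have bounded differences. In each of $T$ rounds, $M\ge3$ clients report one vector each, and at least one report is the exact population gradient. The honest clients may change between rounds, and attackers cannot read the proxy set. For large $\kappa$, small $\varepsilon$, and $T$ above a polynomial threshold, the optimal proxy size for excess risk $\varepsilon$ is

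$$\frac{\kappa^2}{\varepsilon^2\min\{\kappa,\log T\}}$$

up to factors polynomial in $\log\kappa$ and $\log M$. The lower bound holds for every server, even if a random third of the clients is honest in each round. It rests on exponentially many PL functions, with pairwise disjoint near-optimal sets, whose gradients take at most three values at every point.

## 1. Introduction

A server that cannot trust its clients can still trust a few samples of its own. SmartFL [1] uses such proxy data to choose, in each round, the best point in the convex hull of the client models. Its appeal is that the amount of proxy data need not grow with the size of the model.

Xie et al. [1] support this with two results. Their convergence theorem needs only one honest client per round. It assumes smoothness and the PL inequality, and its error floor is at least of order $\kappa\delta$, where $\delta$ is the error of the proxy loss on the hull. Their generalization bound gives $\delta$ of order $n^{-1/2}$ for $n$ proxy samples, in a single round with fixed client models. Together these suggest that about $\kappa^2/\varepsilon^2$ samples suffice for excess risk $\varepsilon$.

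That figure could be too optimistic, because later client models depend on the proxy set. It could also be too pessimistic. A server may remember old updates, leave the hull, or probe the clients at unusual points. If the same client is honest throughout, $O(\varepsilon^{-2}\log M)$ samples suffice for every $\kappa$.

*How much proxy data does the best server need when the honest clients change?* We answer this for a smooth PL population loss, bounded loss differences, one gradient per client per round, and unrestricted dimension. Ignoring logarithms, our contributions are as follows.

- **A lower bound for all servers.** With $M\ge3$, large $\kappa$ and small $\varepsilon$, polynomially many rounds require $\kappa^2/\varepsilon^2$ proxy samples. Saving a factor $\kappa^a$, for $0<a\le1$, requires $\exp(\tilde\Omega(\kappa^a))$ rounds. No number of rounds gets below $\kappa/\varepsilon^2$.
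- **A matching server.** Once $T$ exceeds a polynomial threshold, a lookahead rule attains this whole trade-off against attackers who see every broadcast but not the proxy set.
- **A family of hard objectives.** We construct $\exp(\Omega(\kappa/\log^3\kappa))$ smooth PL functions with disjoint near-optimal sets and at most three distinct gradients at each point. Three clients can therefore keep all of them plausible forever.

## 2. Related Work

### 2.1 Federated Learning with Trusted Data

Zeno [2], FLTrust [3] and Sageflow [4] score updates with server data. Bant and AutoBant [5] allow a changing honest set of size one. Their guarantees assume a smooth proxy loss and include the discrepancy between proxy and population gradients. LiD-FL [6] keeps a list of models and validates them at the clients. Its error floor is also proportional to the condition number times the validation error. All of these are upper bounds.

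The semi-verified model is due to Charikar, Steinhardt and Valiant [7]. The closest lower bound we know is that of Liu et al. [8], who obtain minimax rates for one semi-verified mean estimation step. It does not address the full optimization process. Changing identities are studied in [9, 10] for a malicious minority and noisy gradients. We know of no earlier lower bound on the proxy size that grows with $\kappa$ or trades off against $T$.

### 2.2 Data Reuse and Hard Objectives

Proxy reuse is a case of adaptive data analysis. Gribelyuk et al. [11] answer $k$ adaptive queries to accuracy $\alpha$ with $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples, using a hierarchy of estimators with coupled corrections. Our selector uses their architecture. We may need to compare exponentially many candidates, so we replace their privacy analysis by a description-length argument in the style of [12].

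Chains of gates are standard in oracle lower bounds [13], including those for PL functions [14]. Those bounds limit the number of queries, whereas ours must survive unlimited queries. Our paths are a version of Bourgain's embedding of the binary tree in Hilbert space [15]. The statistical problem hidden in them resembles detecting a planted path in a tree [16].

## 3. Background

**Learning problem.** The server knows a loss $\ell(w,\xi)$ with $w\in\mathbb R^d$. It holds $n$ independent proxy samples from an unknown distribution $P$. Let $\mathcal L(w)=\mathbb E_P\,\ell(w,\xi)$ and $\mathcal L^*=\min\mathcal L$.

**Assumption 1.** For known $L$ and $\mu$, the gradient of $\mathcal L$ is $L$-Lipschitz, $\|\nabla\mathcal L(w)\|^2\ge2\mu(\mathcal L(w)-\mathcal L^*)$ for all $w$, and $\mathcal L(0)-\mathcal L^*\le1$. We write $\kappa=L/\mu$.

**Assumption 2.** $|\ell(w,\xi)-\ell(w,\xi')|\le1$ for all $w,\xi,\xi'$.

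Assumption 2 is the bounded-difference condition of [1], normalized to one.

**Protocol.** In each of at most $T$ rounds, the server broadcasts any point $w$ and receives $M$ vectors. At least one equals $\nabla\mathcal L(w)$. The others come from an attacker who knows $P$, the algorithm and all broadcasts, but cannot read the proxy set. The honest clients may change between rounds. Reporting a gradient is equivalent to reporting the model after one local step.

**Proxy complexity.** A server *succeeds* if its output satisfies $\mathcal L(\hat w)-\mathcal L^*\le\varepsilon$ with probability at least $3/4$, for every admissible $P$ and attacker. Let $n^*$ be the least $n$ such that, in every dimension and for every loss satisfying Assumption 2, some server succeeds. Servers may be randomized and computationally unbounded.

**Remark.** The convergence theorem of [1] also assumes that the proxy loss is smooth and PL, and that the proxy and population gradients differ by at most $V_3$ in squared norm. We drop these conditions, so our lower bound does not contradict that theorem. Under them, any stationary point of the proxy loss already has excess risk at most $V_3/(2\mu)$, with no client involved.

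Below, $c$ and $C$ are positive absolute constants that may change between lines. Subscripted constants are fixed.

## 4. Lookahead Aggregation and Its Limits

### 4.1 Method

**Lookahead.** Starting from the current model, the server follows every reported gradient for $s$ steps. This produces $M^s$ candidates, one of which results from $s$ true gradient steps. The server consults the proxy data only at the end of the block.

**Selection.** Choosing a candidate leaks information about the proxy set. The selector of Lemma 6 controls this leakage. Over $K$ adaptive selections, it picks a candidate whose population loss is within a prescribed accuracy of the best one offered.

> **Algorithm 1 (lookahead depth $s$).**
> Set $J=\lceil\log_2(1/\varepsilon)\rceil$, $K=\lceil3\kappa/s\rceil$ and $w=0$.
> For $i=J-1,\dots,0$:
> 1. Start a selector on an unused part of the proxy set, with accuracy $\alpha_i=2^i\varepsilon s/(4\kappa)$ and failure probability $2^{-i}/8$.
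> 2. Repeat $K$ times: grow a tree of depth $s$ from $w$, then replace $w$ by the selected leaf. To expand a node $z$, broadcast it and create the children $z-g_m/L$, where $g_1,\dots,g_M$ are the replies.
>
> Return $w$.

For $s=1$, every iterate is a vertex of SmartFL's hull.

### 4.2 Theoretical Analysis

Put $\Lambda=\min\{\kappa,\log_2(2T)\}$. Proofs are in the Supplementary Material.

**Property 1 (Lower bound).** There are absolute constants $\kappa_0,\varepsilon_0,c>0$ such that, for $M\ge3$, $\kappa\ge\kappa_0$, $\varepsilon\le\varepsilon_0$ and every $T\ge1$,

$$n^*\ge\frac{c\,\kappa}{\varepsilon^2\log^3\kappa}\qquad\text{and}\qquad n^*\ge\frac{c\,\kappa^2}{\varepsilon^2\,\Lambda\log^6(2\Lambda)}.$$

Both bounds hold even if the honest clients in each round are a uniformly random hidden set of size $\lfloor M/3\rfloor$.

**Remark.** The minimizer lies beyond one leaf of a binary tree of depth $s\approx\Lambda$. The replies do not reveal which branch is correct, and each level changes the loss by only about $\varepsilon/\kappa$. The large decrease beyond the leaf is hidden from the sample in one of many directions, unless the server can afford to visit every leaf. Each proxy sample then carries about $(s\varepsilon/\kappa)^2$ bits of information about the leaf, and about $s$ bits are needed.

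**Property 2 (Upper bound).** Let $M\ge2$ and $\varepsilon\le1/2$, and let $1\le s\le\kappa$ be an integer. Algorithm 1 succeeds with

$$n\le\frac{C\kappa^2\log M\,\log^4(2\kappa/s)}{s\,\varepsilon^2}$$

proxy samples and at most $4\kappa M^s\lceil\log_2(1/\varepsilon)\rceil/s$ rounds.

**Corollary 3 (Trade-off).** Let $M\ge3$, $\kappa\ge\kappa_0$, $\varepsilon\le\varepsilon_0$ and $T\ge(4\kappa M\lceil\log_2(1/\varepsilon)\rceil)^2$. Then

$$\frac{c}{\log^6(2\Lambda)}\cdot\frac{\kappa^2}{\Lambda\varepsilon^2}\;\le\;n^*\;\le\;C\log^2M\,\log^4\kappa\cdot\frac{\kappa^2}{\Lambda\varepsilon^2}.$$

**Remark.** Under the hypotheses of the corollary, and up to logarithms in $\kappa$ and $M$, the regimes are:

| Rounds $T$ | Optimal proxy size |
|---|---|
| $\kappa^{O(1)}$ | $\kappa^2/\varepsilon^2$ |
| $\exp(\kappa^a)$, $0<a<1$ | $\kappa^{2-a}/\varepsilon^2$ |
| $\exp(\kappa)$ or more | $\kappa/\varepsilon^2$ |

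The dependence on $\kappa$ comes from the changing identities. Suppose one unknown client is always honest. The server can then run a separate descent of $\lceil\kappa\ln(2/\varepsilon)\rceil$ steps for each client and compare the $M$ endpoints. These are independent of the proxy set, so Hoeffding's inequality shows that $O(\varepsilon^{-2}\log M)$ samples suffice.

## 5. Conclusion and Discussions

In the model of Section 3, the error $\kappa/\sqrt n$ suggested by the analysis of SmartFL is attainable despite proxy reuse, up to logarithms. With polynomially many rounds, no server improves on it by more than logarithms.

The lower bound has three limitations. First, its instances have dimension exponential in a power of $\kappa$, so it constrains dimension-free guarantees and not a particular small model. Second, its objectives are PL but not convex. Third, it concerns one gradient per round and does not cover long local training. The strongly convex case, the case $M=2$, and the exact logarithmic factors are left open.

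# Supplementary Material

- Appendix A constructs the hard objectives.
- Appendix B proves Property 1.
- Appendix C proves Property 2 and Corollary 3.

## A. The Hard Objectives

Fix integers $s,N\ge1$ and a real $R\ge C_1s$, where $C_1$ is a sufficiently large absolute constant. Define

$$h(z)=\begin{cases}0&z\le0,\\ z^2/2&0\le z\le1,\\ z-1/2&z\ge1.\end{cases}$$

*Nodes* are binary strings $u$ of length $|u|\le s$. The root is $\varnothing$, and the *leaves* are the strings of length $s$. We write $u\preceq\theta$ if $u$ is a prefix of $\theta$, and $\theta|k$ for the prefix of length $k$.

A model is $w=(x,t,y)$. Here $x$ has one coordinate for each non-root node, $t\in\mathbb R$, and $y\in\mathbb R^N$.

### A.1 Paths that move apart

Let $\tau_k=4k+3$. Put $\psi_s(t)=h(t-\tau_s)$ and

$$\psi_k(t)=\big(h(t-\tau_k)^2-h(t-\tau_{k+1})^2\big)^{1/2}\quad(1\le k<s),\qquad \gamma_\theta(t)=36\sum_{k=1}^s\psi_k(t)\,e_{\theta|k}.$$

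Suppose $\theta$ and $\vartheta$ first differ in position $k$. Telescoping gives

$$\|\gamma_\theta(t)\|=36\,h(t-\tau_1),\qquad\|\gamma_\theta(t)-\gamma_\vartheta(t)\|=36\sqrt2\,h(t-\tau_k).\tag{1}$$

In particular, their positions and velocities agree for $t\le\tau_k$. We add one stationary path $\gamma_0\equiv0$.

**Lemma 1.** The paths are $C^1$ with $C$-Lipschitz velocities, and $\|\dot\gamma_\theta\|\le B:=C_0\sqrt{\log(2s)}$, where $B\ge1$. Any two paths, including $\gamma_0$, satisfy

$$\langle\gamma_i-\gamma_l,\dot\gamma_i-\dot\gamma_l\rangle\ge6\big(\|\gamma_i-\gamma_l\|-\tfrac12\big).\tag{2}$$

*Proof.* The function $\psi(z)=(h(z)^2-h(z-4)^2)^{1/2}$ equals $h(z)$ for $z\le4$ and $\sqrt{8z-20}$ for $z\ge5$. On $[3,6]$ its square is $C^{1,1}$ and bounded away from zero. Hence $|\psi'(z)|\le C(1+z)^{-1/2}$ and $|\psi''(z)|\le C(1+z)^{-3/2}$ for almost every $z\ge0$. Summing squares over at most $s$ arguments spaced by 4, and adding the contribution of $\psi_s$, gives the derivative bounds.

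By (1), the distance between two distinct paths has the form $D(t)=Vh(t-\tau)$ with $V\ge36$. The left side of (2) is $D\dot D\ge0$. If $D\ge1/2$, then $h'=\min\{1,\sqrt{2h}\}\ge V^{-1/2}$, so $\dot D\ge6$. ∎

### A.2 Gates

Define

$$r_\theta=\sqrt{1+\|x-\gamma_\theta(t)\|^2},\qquad\rho_u=t+\ln\Big(2^{|u|-s}\sum_{\theta\succeq u}e^{1-r_\theta}\Big).$$

Then $\rho_u\le t$, and $\rho_v\le\rho_u+\ln2$ whenever $v$ is a child of $u$.

Let $\pi(y)=y-h(\|y\|-3R)\,y/\|y\|$, with $\pi(0)=0$. This map is the identity for $\|y\|\le3R$ and satisfies $\|\pi(y)\|\le4R$. Its Jacobian has norm at most 1 and is $C$-Lipschitz.

For a leaf $\theta$ and $j\in[N]$, the *gates* are

$$\begin{aligned}
G_\varnothing&=\rho_\varnothing-h(\rho_\varnothing-4),\\
G_u&=h(\rho_u-4|u|)-h(\rho_u-4|u|-4)\qquad(0<|u|<s),\\
G_{\theta,j}&=h(\rho_\theta-4s)-h\big(\rho_\theta-4s-4-h(\pi_j(y)+2)\big).
\end{aligned}$$

Let $y_-=\max(-y,0)$ coordinatewise, and set

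$$b(w)=t+\frac{\|w\|^2}{2R}+h(\|y_-\|),\qquad f_{\theta,j}=b-2\sum_{u\prec\theta}G_u-2G_{\theta,j},\qquad F_{\theta,j}=h\Big(f_{\theta,j}+\frac R{8000}\Big).$$

The functions $F_{\theta,j}$ are the hard objectives. The term $h(\|y_-\|)$ is the Moreau envelope of the distance to the nonnegative orthant, so it is 1-Lipschitz and 1-smooth.

Fix a point $w$. We use three terms.

- A node is *lit* if it is the root or $\rho_u>4|u|$.
- A non-leaf node is *saturated* if $\rho_u\ge4|u|+5$.
- A lit node that is not saturated is *open*.

An unlit gate has value zero and gradient zero. A saturated gate has gradient zero and takes its maximum value, which is $9/2$ at the root and $4$ elsewhere. All non-root gates are nonnegative.

**Lemma 2.** The ancestors of a lit node are lit, and those at least two levels above it are saturated. The lit nodes form a path from the root, possibly together with the sibling of its last node.

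*Proof.* If a non-root node at level $k$ is lit, its ancestor $m$ levels higher has $\rho>4k-m\ln2$. This exceeds $4(k-m)$, and it exceeds $4(k-m)+5$ when $m\ge2$.

Suppose two siblings at level $k$ are lit. Each has a leaf below it with $\|x-\gamma_\theta\|\le r_\theta<t-4k+1$. With $z=t-\tau_k$, equation (1) gives $36\sqrt2\,h(z)<2(z+4)$, which forces $z<1$. Then every $\rho_u\le t<4(k+1)$, so no deeper node is lit. ∎

Thus each root-to-leaf path has at most two open nodes. At most $s+1$ non-root nodes are lit, and at most two of them are leaves.

### A.3 No spurious stationary points

By (1), the function

$$\varphi(t)=-t+\frac{t^2+\|\gamma_\theta(t)\|^2}{2R}$$

does not depend on $\theta$. It satisfies $\varphi(0)=0$, $\varphi'(0)=-1$, and $1/R\le\varphi''\le2000/R$ almost everywhere. Therefore

$$\min\varphi\le\varphi(R/2000)\le-R/4000.\tag{3}$$

**Lemma 3.** If $\|\nabla f_{\theta,j}(w)\|\le10^{-5}/B$, then $f_{\theta,j}(w)<-R/8000$.

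*Proof.* Write $f=f_{\theta,j}$ and $\delta=\|\nabla f(w)\|$. If $t<0$, only the root is lit and all velocities vanish, so $\partial_tf=t/R-1<-1$. Hence $t\ge0$.

**The $y$-gradient.** Let $\beta=h'\big(\rho_\theta-4s-4-h(\pi_j(y)+2)\big)\in[0,1]$. Then

$$\nabla_yf=\frac yR-\frac{y_-}{\max\{1,\|y_-\|\}}-2\beta\,h'(\pi_j(y)+2)\,\nabla\pi_j(y).$$

The first two terms never have opposite signs in a coordinate, so $\|y\|/R\le2\beta+\delta<3$. Thus $\pi$ is the identity near $y$.

In every coordinate where $y$ is negative, all three terms are nonpositive. This gives $\|y_-\|\le\delta$, and hence $h'(y_j+2)=1$. The $j$-th coordinate now gives $2\beta\le y_j/R+\delta$. If $\beta>0$, then $y_j<\rho_\theta\le t$. In summary,

$$\|y_-\|\le\delta,\qquad\|y\|\le R(2\beta+\delta),\qquad2\beta\le t/R+\delta.\tag{4}$$

**The $(x,t)$-gradient.** For $u\preceq\theta$, let $g_u\ge0$ be the derivative of its gate with respect to $\rho_u$. It vanishes unless $u$ is open. Let $p_{u,\vartheta}\propto e^{-r_\vartheta}$ be probability weights on the leaves $\vartheta\succeq u$. Define

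$$\nu_\vartheta=2\sum_{u\preceq\theta}g_up_{u,\vartheta},\qquad A=\sum_\vartheta\nu_\vartheta=2\sum_{u\preceq\theta}g_u,\qquad\lambda_\vartheta=\frac{\nu_\vartheta}{r_\vartheta},\qquad\lambda_0=\frac1R.$$

With $i$ ranging over the leaves and the index $0$, differentiation gives

$$\nabla_xf=\sum_i\lambda_i(x-\gamma_i),\qquad\partial_tf=1+\frac tR-A-\sum_i\lambda_i\langle x-\gamma_i,\dot\gamma_i\rangle.\tag{5}$$

**Case 1: $\|x-\gamma_\vartheta\|\ge1$ for every leaf $\vartheta$ below an open node $u\preceq\theta$.** This includes the case of no open node.

Let $\bar\lambda=\sum_i\lambda_i$. Let $\bar\gamma$ and $v$ be the $\lambda$-weighted averages of the $\gamma_i$ and the $\dot\gamma_i$. Then $\|v\|\le B$ and $\bar\lambda\|x-\bar\gamma\|=\|\nabla_xf\|\le\delta$. By (5),

$$\partial_tf+\langle\nabla_xf,v\rangle=1+\frac tR-A+E,$$

where

$$E=\sum_i\lambda_i\langle x-\gamma_i,v-\dot\gamma_i\rangle=\frac1{2\bar\lambda}\sum_{i,l}\lambda_i\lambda_l\langle\gamma_i-\gamma_l,\dot\gamma_i-\dot\gamma_l\rangle.$$

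Inequality (2), Jensen's inequality and the triangle inequality give

$$E\ge3\sum_i\lambda_i\big(\|\gamma_i-\bar\gamma\|-\tfrac12\big)\ge3\sum_i\lambda_i\big(\|\gamma_i-x\|-\tfrac12\big)-3\delta.$$

For $z\ge1$ we have $3(z-\frac12)/\sqrt{1+z^2}\ge1$. So the leaves contribute at least $A$, while the index $0$ contributes at least $-3/(2R)$. It follows that $(1+B)\delta\ge1-3/(2R)-3\delta$, which is false. Case 1 cannot occur.

**Case 2: $\|x-\gamma_\vartheta\|<1$ for some such leaf $\vartheta$.** Let $u$ be the highest open node on the path to $\theta$, and let $k=|u|$. Then $\vartheta\succeq u$ and $r_\vartheta-1<1/2$.

We first show that $k=s$ or $t\le\tau_{k+1}$. Otherwise, let $m\ge1$ be maximal with $k+m\le s$ and $t>\tau_{k+m}$. At least a $2^{-m}$ fraction of the leaves below $u$ are at position $\gamma_\vartheta(t)$. Hence

$$\rho_u\ge t-\tfrac12-m\ln2>4k+5,$$

contradicting that $u$ is open.

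So all leaves below $u$ have the same position $\gamma$ and velocity $\dot\gamma$ at time $t$. All nodes from $u$ to $\theta$ share the value $\rho=t-(r_\theta-1)>t-\frac12$.

Next, if $k\ge1$ then $\rho\ge4k+1$. Otherwise $t<\tau_k$, so the parent of $u$ has the same value $\rho<4(k-1)+5$. The parent would then be open, contrary to the choice of $u$.

The nodes above $u$ are lit and not open, so they are saturated. The remaining gates telescope, giving

$$\sum_{u'\prec\theta}G_{u'}+G_{\theta,j}=\rho-h\big(\rho-4s-4-h(y_j+2)\big),\qquad A=2(1-\beta).\tag{6}$$

From (5),

$$\partial_tf+\langle\nabla_xf,\dot\gamma\rangle=\varphi'(t)+2\beta+\frac{\langle x-\gamma,\dot\gamma\rangle}R.$$

For $C_1$ large this yields $|\varphi'(t)+2\beta|\le(1+B)\delta+B/R\le10^{-4}$.

If $t\ge R/1000$, then $\varphi'(t)=-1+(1297t-9720)/R>0.2$, which is impossible. So $t<R/1000$. Now (4) gives

$$\beta<1,\qquad|\varphi'(t)|\le2\cdot10^{-3},\qquad\|y\|\le2\cdot10^{-3}R.$$

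By strong convexity and (3),

$$\varphi(t)\le\min\varphi+\tfrac R2\varphi'(t)^2\le-R/4000+2\cdot10^{-6}R.$$

Since $\beta<1$, the subtracted term in (6) is $\beta^2/2\le1/2$. Also $\|x\|\le\|\gamma\|+1$ and $\|\gamma\|\le R$. Substituting into the definition of $f$,

$$f(w)\le\varphi(t)+\frac{\|y\|^2}{2R}+5\le-\frac R{4000}+4\cdot10^{-6}R+5<-\frac R{8000}.\qquad∎$$

### A.4 Conditioning and the three gradients

**Lemma 4.** The objectives have the following properties.

(a) $F_{\theta,j}$ has minimum $0$, is $CB^2$-smooth, and satisfies $F_{\theta,j}\le CRB^4\|\nabla F_{\theta,j}\|^2$. Its condition number is therefore at most $C_2R\log^3(2s)$.

(b) $F_{\theta,j}(0)\le R/8000$. If $\theta$ is unlit at $w$, then $F_{\theta,j}(w)\ge R/10^4$, and $\nabla F_{\theta,j}(w)$ does not depend on $j$.

(c) For every table $\mathbf j:\{0,1\}^s\to[N]$ and every $w$, the set $\{\nabla F_{\theta,\mathbf j(\theta)}(w):\theta\in\{0,1\}^s\}$ has at most three elements.

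*Proof.* (a) Write $f=f_{\theta,j}$ and $F=F_{\theta,j}$.

*Minimum.* Take $t=R/2000$, $x=\gamma_\theta(t)$ and $y=te_j$. Then $G_{\theta,j}=t-4s-\frac12$, and the other gates on the path are nonnegative. By (3), $f\le\varphi(t)+t^2/(2R)+8s+1<-R/8000$. So $F=0$ at this point.

*Smoothness.* By Lemma 1, each $r_\vartheta$ has gradient norm at most $CB$, and Hessian norm at most $CB^2$ almost everywhere. The same holds for $\rho_u$, whose Hessian is a covariance of the $\nabla r_\vartheta$ minus an average of the $\nabla^2r_\vartheta$. It then holds for each gate.

At most two gates in $f$ have nonzero gradient at any point. The derivative of a Lipschitz map vanishes almost everywhere on its zero set. Hence $f$ is $CB^2$-smooth, and

$$\|\nabla f(w)-w/R\|\le CB.$$

Since $f(0)=0$, we get $|f(w)-\|w\|^2/(2R)|\le CB\|w\|$. Where $f<0$, this forces $\|w\|\le CBR$ and so $\|\nabla f\|\le CB$. The term $h''\nabla f\nabla f^\top$ in $\nabla^2F$ occurs only where $f<0$. Thus $F$ is $CB^2$-smooth.

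*PL inequality.* Let $z=f(w)+R/8000$. There is nothing to prove if $z\le0$. If $z>0$, the preceding bounds and Lemma 3 give

$$\max\{z,1\}\le CR\big(B^2+\|w\|^2/R^2\big)\le CR\big(B^2+\|\nabla f\|^2\big)\le CRB^4\|\nabla f\|^2.$$

Since $h(z)\le h'(z)^2\max\{z,1\}$, we obtain $F\le CRB^4\|\nabla F\|^2$.

(b) The first claim follows from $f(0)=0$. Suppose $\theta$ is unlit. If $t\ge0$, the gates sum to at most $4s+\frac12$, so $f\ge-8s-1$. If $t<0$, they sum to $\rho_\varnothing\le t$, so $f\ge0$. In both cases $F=f+R/8000-\frac12\ge R/10^4$ and $\nabla F=\nabla f$. The leaf gate has zero gradient, so $j$ plays no role.

(c) Let $k$ be the deepest lit level. If $k=0$, all the gradients agree. Otherwise let $u$ be the unique lit node at level $k-1$.

If $\theta\not\succeq u$, Lemma 2 shows that each of its gates is saturated or unlit. So $\nabla F_{\theta,\mathbf j(\theta)}=\nabla b$.

The leaves below $u0$ share one gradient. Indeed, either there is only one such leaf, or they have the same gates through level $k$ and all their deeper gates are unlit. The same holds below $u1$. ∎

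## B. Proof of Property 1

Put $\eta=2\cdot10^4\,\varepsilon/R$. The population loss will be $\eta F_{\theta,j}$. By Lemma 4(b), its initial gap is at most $2.5\varepsilon$, and every $\varepsilon$-optimal point lights $\theta$.

### B.1 A sample loss with bounded differences

Let $G_\theta$ be $G_{\theta,j}$ with $\pi_j(y)$ replaced by $0$, so that $0\le G_\theta\le11/2$. For each node $u$, define the truncated objective

$$F_u=h\Big(b-2\sum_{v\preceq u}G_v+\frac R{8000}\Big).$$

Regard each pair $(\theta,j)$ as a child of $\theta$. Let $I$ consist of these pairs and the non-root nodes, and write $i^-$ for the parent of $i\in I$. Because $h$ is 1-Lipschitz,

$$|F_u-F_{u^-}|\le11\cdot\mathbf 1[u\text{ lit}],\qquad|F_{\theta,j}-F_\theta|\le2|\pi_j(y)|\cdot\mathbf 1[\theta\text{ lit}].$$

In particular, $4\eta|F_i-F_\varnothing|\le36\eta R\le1/2$ when $\varepsilon\le\varepsilon_0$. Set

$$a_i=\arcsin\big(4\eta(F_i-F_\varnothing)\big)-\arcsin\big(4\eta(F_{i^-}-F_\varnothing)\big).$$

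By Lemma 2 and $\|\pi(y)\|\le4R$, there is an absolute constant $C_3$ such that, at every $w$,

$$\sum_ua_u^2\le C_3s\eta^2,\qquad\sum_{\theta,j}a_{\theta,j}^2\le C_3R^2\eta^2.$$

Take $\sigma_i^{-2}=2C_3s\eta^2$ for nodes and $\sigma_i^{-2}=2C_3R^2\eta^2$ for pairs. Then $V(w):=\sum_i\sigma_i^2a_i(w)^2\le1$. For $\xi\in\mathbb R^I$, define

$$\ell(w,\xi)=\eta F_\varnothing(w)+\tfrac14e^{V(w)/2}\sin\Big(\sum_i\xi_ia_i(w)\Big).$$

This loss does not depend on $(\theta,j)$. It satisfies Assumption 2 because $e^{1/2}/2<1$.

Under $P_{\theta,j}$, let the $\xi_i$ be independent Gaussians with variances $\sigma_i^2$. Their means are $1$ on the path from the root to $(\theta,j)$ and $0$ elsewhere. The argument of the sine is then Gaussian with variance $V(w)$, and its mean telescopes to $\arcsin(4\eta(F_{\theta,j}-F_\varnothing))$. Since $\mathbb E\sin Z=e^{-\operatorname{Var}Z/2}\sin\mathbb EZ$ for Gaussian $Z$,

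$$\mathbb E_{P_{\theta,j}}\,\ell(w,\xi)=\eta F_{\theta,j}(w).$$

If $C_2R\log^3(2s)\le\kappa$, Assumption 1 holds after a rescaling of $w$ common to all instances.

### B.2 The attack

Draw $\theta$, $j$ and a table $\mathbf j'$ independently and uniformly. The proxy set $S$ is drawn from $P_{\theta,j}^n$. Let $\mathbf j$ be $\mathbf j'$ with its entry at $\theta$ replaced by $j$.

At a broadcast $w$, consider the set $\{\eta\nabla F_{\vartheta,\mathbf j(\vartheta)}(w)\}_\vartheta$. By Lemma 4(c), a fixed rule can turn this set into a multiset of size $M$ that contains each element at least $\lfloor M/3\rfloor$ times. The true gradient is one of the elements.

A uniformly random set of $\lfloor M/3\rfloor$ clients is honest. The attacker places the remaining entries of the multiset on the other clients in random order. The server therefore sees a uniformly shuffled multiset that depends only on $w$ and $\mathbf j$.

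**Lemma 5.** Let $s\ge20$, and suppose that a server with $n$ samples succeeds.

(a) With $N=1$ and any number of rounds, $n\ge cs/\varepsilon^2$.

(b) With $N=\lceil\exp(2C_3nR^2\eta^2)\rceil$ and $2(T+1)\le2^{s/2}$, we have $n\ge cR^2/(s\varepsilon^2)$.

*Proof.* We use the list form of Fano's inequality. Suppose a list of at most $k$ leaves is computed from $S$ and from randomness independent of $(\theta,S)$. If it contains $\theta$ with probability at least $3/4$, then

$$\tfrac34\ln(2^s/k)\le\mathrm I(\theta;S)+\ln2.\tag{7}$$

Let $P_0$ be the Gaussian law with the same variances and all means zero. The mutual information is at most the average over $\theta$ of $\mathrm{KL}(\mathrm{Law}(S\mid\theta)\,\|\,P_0^n)$. Given $\theta$, the node coordinates and pair coordinates are independent. The node coordinates contribute $C_3ns^2\eta^2$ to this divergence.

(a) When $N=1$, the replies carry no information about $\theta$. The pair coordinates contribute $C_3nR^2\eta^2$, so $\mathrm I(\theta;S)\le Cn\varepsilon^2$. The output lights at most two leaves, and it lights $\theta$ on success. Apply (7) with $k=2$.

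(b) The likelihood ratio of the pair coordinates is an average of $N$ variables. Under $P_0^n$ these are independent, with mean one and second moment $e^\chi$, where $\chi=2C_3nR^2\eta^2$. Their contribution to the divergence is thus at most $\ln(1+(e^\chi-1)/N)\le\ln2$. Hence

$$\mathrm I(\theta;S)\le C_3ns^2\eta^2+\ln2.$$

Consider a reference run with the same sample, server randomness and shuffles, but with replies generated from $\mathbf j'$. By Lemma 4(b), the real and reference runs choose the same points up to and including the first point that lights $\theta$.

List all leaves lit by the broadcasts and the output of the reference run. This list has at most $2(T+1)\le2^{s/2}$ entries. It is computed from $S$ and independent randomness, and it contains $\theta$ whenever the real run succeeds. By (7),

$$\tfrac38s\ln2\le C_3ns^2\eta^2+2\ln2.$$

Since $s\ge20$, this gives $n\ge c/(s\eta^2)$, which is the claim. ∎

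### B.3 Choice of parameters

Let $\bar s$ be the largest integer with $C_1C_2\bar s\log^3(2\bar s)\le\kappa$. For $\kappa\ge\kappa_0$ we have $20\le\bar s\le\kappa$ and $\bar s\ge c\kappa/\log^3\kappa$. For any $s\le\bar s$, the choice $R=\kappa/(C_2\log^3(2s))$ satisfies $R\ge C_1s$.

Lemma 5(a) with $s=\bar s$ proves the first bound of Property 1.

For the second bound, let $s_T=2\lceil\log_2(T+1)\rceil+20$.

- If $s_T\le\bar s$, then $s_T=\Theta(\Lambda)$. Lemma 5(b) with $s=s_T$ gives the second bound.
- If $s_T>\bar s$, then $\Lambda\ge c\kappa/\log^3\kappa$ and $\log(2\Lambda)\ge c\log\kappa$. The second bound then follows from the first. ∎

## C. Proof of Property 2 and Corollary 3

### C.1 Repeated selection from one sample

**Lemma 6.** In each of $K$ steps, an analyst offers at most $H$ functions of $\xi$, each with range in an interval of length one. The offers may depend on $P$ and on earlier selections, but not otherwise on the sample. For $0<\alpha\le1/K$ and $0<\beta<1$, a selector with

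$$C\alpha^{-2}\log^3(2K)\log(2KH/\beta)$$

samples picks, with probability at least $1-\beta$, a function whose mean is within $\alpha$ of the smallest offered mean in every step.

*Proof.* The hierarchy and its coupled updates follow [11]. Fix the analyst's randomness. Subtract a known constant from each function so that $|q|\le1$; the constants are added back when selecting. Write $Pq$ for the population mean.

Choose the integer $D\ge2$ with $K<2^{D-1}\le2K$, and put

$$\tau=\frac\alpha{2D},\qquad a=\ln\frac{16KHD}\beta,\qquad m=\Big\lceil\frac{104\,a}{\tau^2}\Big\rceil.$$

Split the sample into $D$ blocks of size $m$, and let $S_j$ denote averaging over block $j$. The total size $Dm$ is as claimed.

**The selector.** Level $j$ keeps a function $g_j$, initially zero, and the linear estimate

$$E_j(q)=S_jq+\tau S_j(g_jq).$$

Edge $i\in\{1,\dots,D-1\}$ is *violated* if $E_{i+1}(q)-E_i(q)>\tau$ for some currently offered function, or its negative, $q$. While some edge is violated, take the lowest one and the first such $q$, and update

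$$g_i\leftarrow g_i+q,\qquad g_{i+1}\leftarrow g_{i+1}-q/2.$$

When no edge is violated, select the offered function with the smallest level-1 estimate.

Let $c_i$ count the updates on edge $i$ over all steps, and let $W=\sum_{i=1}^{D-1}2^ic_i$. Abort as soon as $W>K$. Then $W\le3K$ at all times, so $|g_j|\le3K/2\le1/\tau$.

**Replay.** Let $U_i$ be the ordered list of updates on edge $i$. Each entry records a step number and a signed index, so it has at most $2KH$ possible values. Let $U_0$ list the selections, padded to length $c_0=K$. Let $U_D$ be empty, with $c_D=0$.

The offers are determined by $U_{j-1}$ and blocks $1,\dots,j-1$. For $j=1$ this is immediate. For $j\ge2$, simulate the first $j-1$ levels as follows. In each step, resolve the edges below $j-1$, apply the next entry of $U_{j-1}$ for that step to $g_{j-1}$, and repeat. When no entry remains, select using $E_1$.

This reproduces the run through its last offer, because the lowest violated edge always has priority. For arbitrary lists, stop the simulation after $2K$ updates. It follows that $g_j$ is determined by $U_{j-1}$, $U_j$ and the earlier blocks, without reference to block $j$.

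**Concentration.** Define $X_j(g)=(P-S_j)g-\frac\tau2S_j(g^2)$. For fixed $g$ with $|g|\le1/\tau$, apply $e^{z-z^2}\le1+z$, valid for $z\ge-1/2$, to $z=-\tau g/2$. This gives $\mathbb E\exp(m\tau X_j(g)/2)\le1$.

Condition on the earlier blocks. For each pair of lists of lengths $k$ and $k'$ that defines such a $g$,

$$\Pr\Big[X_j(g)>\frac{2a(k+k'+1)}{m\tau}\Big]\le e^{-a(k+k'+1)}.$$

There are at most $(2KH)^{k+k'}$ such pairs. Sum over $k$, $k'$ and $j$. With probability at least $1-\beta/2$, the final functions satisfy

$$X_j(g_j)\le\frac{2a(c_{j-1}+c_j+1)}{m\tau}\qquad\text{for all }j.\tag{8}$$

**No abort.** Suppose that (8) holds and the selector aborts. Write $e_j=P-E_j$. Just before an update on edge $i$, we have $e_i(q)-e_{i+1}(q)>\tau$. Equivalently,

$$2^ie_i(q)+2^{i+1}e_{i+1}(-q/2)>2^i\tau.\tag{9}$$

Let $\Delta$ range over the increments of $g_j$, with $e_j$ evaluated just before each increment. Expanding $S_j(g_j^2)$ gives

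$$\sum_\Delta e_j(\Delta)=X_j(g_j)+\frac\tau2\sum_\Delta S_j(\Delta^2).$$

Summing (9) over all updates therefore yields

$$\tau W<\sum_j2^jX_j(g_j)+\frac\tau2\sum_{i=1}^{D-1}c_i\big(2^i+2^{i+1}/4\big)=\sum_j2^jX_j(g_j)+\frac{3\tau W}4.$$

Since $W>K$, we also have $\sum_j2^j(c_{j-1}+c_j+1)\le3W+10K\le13W$. By (8), $\tau W/4<26aW/(m\tau)$. This contradicts the choice of $m$.

**Accuracy.** Without an abort, $W\le K<2^{D-1}$, so $c_{D-1}=0$ and $E_D=S_D$. The offers are then those of the replay with $U_{D-1}$ empty, and that replay is independent of block $D$. By Hoeffding's inequality, $S_D$ is within $\tau$ of $P$ on all of its offers, except with probability $\beta/2$.

At each selection, adjacent estimates differ by at most $\tau$. Hence $|E_1(q)-Pq|\le D\tau=\alpha/2$ for every offered $q$, and the selected function is within $\alpha$ of the best. ∎

### C.2 Proof of Property 2

By Assumption 1, a true gradient step of length $1/L$ multiplies the excess risk by at most $1-1/\kappa$. Every lookahead tree contains a path of $s$ true steps, and $(1-1/\kappa)^s\le1-s/(2\kappa)$ for $s\le\kappa$.

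Put $\varepsilon_i=2^i\varepsilon<1$, and suppose stage $i$ starts with excess risk at most $2\varepsilon_i$. This holds for the first stage, since $2^J\varepsilon\ge1$.

Apply Lemma 6 to the functions $\ell(z,\cdot)$, where $z$ ranges over the $H=M^s$ leaves of each tree. The lemma applies because $K\alpha_i\le\varepsilon_i\le1$, and because the broadcasts depend on this stage's samples only through earlier selections. On its success event, each block satisfies

$$\mathcal L(w_{\rm new})-\mathcal L^*\le\Big(1-\frac s{2\kappa}\Big)\big(\mathcal L(w)-\mathcal L^*\big)+\alpha_i.$$

After $K$ blocks the excess risk is at most $2e^{-3/2}\varepsilon_i+2\kappa\alpha_i/s\le\varepsilon_i$. The failure probabilities of the stages sum to at most $1/4$, so the algorithm succeeds.

Each tree has at most $M^s$ internal nodes and $K\le4\kappa/s$, which gives the bound on rounds. The number of samples is at most

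$$C\sum_{i\ge0}\frac{\kappa^2\log^3(2K)\,\big(s\log M+\log(2K)+i\big)}{4^is^2\varepsilon^2}\le\frac{C\kappa^2\log M\,\log^4(2\kappa/s)}{s\,\varepsilon^2}.\qquad∎$$

### C.3 Proof of Corollary 3

The lower bound is Property 1. For the upper bound, take

$$s=\min\Big\{\lfloor\kappa\rfloor,\Big\lfloor\frac{\log_2T}{2\log_2M}\Big\rfloor\Big\}.$$

The hypothesis on $T$ gives $s\ge1$ and $4\kappa\lceil\log_2(1/\varepsilon)\rceil\le\sqrt T$. Also $M^s\le\sqrt T$, so Algorithm 1 uses at most $T$ rounds. Finally $s\ge\Lambda/(8\log_2M)$, and Property 2 gives the claim. ∎
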